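# ROBUST STABILITY OF NASH EQUILIBRIA UNDER SMALL-GAIN CONDITIONS: A PIGEONHOLE PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis, Jiang and Athanasiou proved that cyclic small-gain conditions, holding with a margin $\omega>1$, make a Nash equilibrium robustly globally asymptotically stable for best-reply dynamics with bounded memory, inertia bounded away from one, and consistent backward-looking expectations. We give a short, self-contained proof under the same hypotheses. One deviation from equilibrium is traced back to the initial data, and the pigeonhole principle is applied to the players met on the way. No Lyapunov functional or general small-gain theorem is used, and the outcome is an explicit decay estimate.

## 1. Introduction

In the dynamic games of Karafyllis, Jiang and Athanasiou [7], each player mixes one of her earlier actions with a best reply to her forecast of the others. The weights, delays and forecasting rules are unknown. The main result of that paper, Theorem 3.1, states that cyclic small-gain conditions on the best replies imply robust global asymptotic stability of the equilibrium. Any proof must deal with three issues:

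1. Why do deviations stay bounded?
   A player may amplify the deviation of another player. Only complete cycles of players are assumed to contract.

2. Why do deviations decay?
   The gains are nonlinear, so contraction factors cannot simply be pulled out of a composition and multiplied.

3. Why is the decay uniform?
   The state is a function, and the unknown inputs have no regularity. Convergence of each solution is therefore not enough.

The proof in [7] introduces an exponentially weighted functional for each player, estimates these functionals by induction over time steps, and then invokes the vector small-gain theorem of [6]. That theorem rests in turn on a stability theory for monotone discrete-time systems.

Other routes to stability under cyclic conditions have grown out of [5] and are surveyed in [4]. One constructs a Lyapunov function from suitable scalings of the components [2]. The most direct one known to us is that of Tiwari, Wang and Jiang [9] for delay differential equations. It first bounds suprema and then upper limits, eliminating subsystems by induction both times. It yields convergence of each trajectory, but does not assert uniform convergence. This leads to the question:

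"Can all three issues be settled by one elementary estimate?"

We show that they can, as follows.

- Every deviation is bounded in terms of a single earlier deviation of a single player. Repeating this gives a chain that reaches the initial data. If memory has length $T$, a chain starting at time $t$ has at least $t/T$ links.

- Between two appearances of the same player in the chain, her deviation shrinks by a fixed factor $\lambda<1$.

- One of the $n$ players appears at least $t/(nT)$ times.

The result is the bound $\rho\big(\lambda^{t/(nT)-1}\rho(R)\big)$ on each deviation at time $t$, where $R$ is the size of the initial data and $\rho$ is an explicit function of the gains. The bound is derived without a passage to the limit and without a separate proof of stability.

Several ingredients are known. Erasing cycles from a composition of gains is standard, and so is the function $\rho$; see Proposition 2.7 and Remark 3.2 of [6], and also [8]. Following attained maxima backwards is a familiar device, used recently for static equations on graphs in [3]. Counting delay windows to obtain a rate is classical for asynchronous contractions [1]. Our contribution is to apply these ideas to individual values of a trajectory and to collect the contraction at the returns of one player. The general theorems of [2,6,9] allow external inputs and need no multiplicative margin in their cyclic conditions, and we do not reprove them. Our argument uses the margin $\omega>1$, which is already a hypothesis of the theorem in [7].

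Section 2 introduces the model through the Cournot game. Section 3 states the general theorem, Section 4 treats rational expectations, and Section 5 concludes. The proof of the main theorem is in the Appendix.

**Notations**

∗ $|x|$ is the Euclidean norm, $\Re^+=[0,\infty)$, and $\mathrm{id}$ is the identity map of $\Re^+$. Inequalities between functions are pointwise.

∗ $\mathcal N$ is the class of continuous non-decreasing functions $\gamma:\Re^+\to\Re^+$ with $\gamma(0)=0$.

∗ $\|x\|_{[a,b]}=\sup_{a\le t\le b}|x(t)|$.

∗ $\Pr_U$ is the projection onto a nonempty closed convex set $U$. It satisfies $|\Pr_U(x)-u|\le|x-u|$ for every $u\in U$.

∗ $q_{-i}$ stands for $(q_j)_{j\ne i}$.

## 2. The Cournot Game

Suppose that $n\ge2$ firms choose quantities $q_i\in[0,Q_i]$ and earn

$$\pi_i=b\Big(a-\sum_{j=1}^n q_j\Big)q_i-c_iq_i-\tfrac12K_iq_i^2,$$

where $Q_i>0$, $a\ge\sum_jQ_j$, $b>0$ and $2b+K_i>0$. The best replies are

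$$f_i(q_{-i})=\Pr\nolimits_{[0,Q_i]}\Big(\frac{ab-c_i}{2b+K_i}-R_i\sum_{j\ne i}q_j\Big),\qquad R_i:=\frac{b}{2b+K_i}. \tag{2.1}$$

Let $q^*$ be a Nash equilibrium; one exists by Brouwer's theorem. Fix $0\le\Theta<1$ and $0<r\le T$. Starting from a bounded history on $[-T,0]$, production evolves for $t>0$ according to

$$q_i(t)=\theta_i(t)\Pr\nolimits_{[0,Q_i]}\big(q_i(t-\tau_i(t))\big)+(1-\theta_i(t))\,f_i\big((q^{\exp}_{i,j}(t))_{j\ne i}\big). \tag{2.2}$$

The weights $\theta_i(t)\in[0,\Theta]$ and the delays $\tau_i(t)\in[r,T]$ are arbitrary. The number $q^{\exp}_{i,j}(t)\in[0,Q_j]$ is the output that firm $i$ expects from firm $j$.

**Definition 2.1 ([7]):** *The expectations are consistent backward-looking with respect to $q^*$ if, for all $t>0$ and $j\ne i$,*

$$|q^{\exp}_{i,j}(t)-q_j^*|\le\|q_j-q_j^*\|_{[t-T,t-r]}. \tag{2.3}$$

The next statement is Theorem 2.2 of [7], with an exponential rate. It is deduced from the general theorem in Section 3.

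**Theorem 2.2:** *Suppose that*

$$(n-1)^pR_{i_1}\cdots R_{i_p}<1 \tag{2.4}$$

*whenever $2\le p\le n$ and $i_1,\dots,i_p$ are distinct. Then there are $M,\sigma>0$, depending only on $n,R_1,\dots,R_n,\Theta,T$, such that every solution of (2.2), (2.3) satisfies*

$$|q_i(t)-q_i^*|\le Me^{-\sigma t}\|q-q^*\|_{[-T,0]},\qquad t\ge0,\quad i=1,\dots,n.$$

## 3. General Dynamic Games

Let $n\ge2$ players have nonempty closed convex action sets $S_i\subseteq\Re^{\nu_i}$ and best replies $f_i:\prod_{j\ne i}S_j\to S_i$. The sets need not be bounded, and the maps need not be continuous. Let $q^*\in S:=\prod_iS_i$ be a Nash equilibrium, that is, $q_i^*=f_i(q^*_{-i})$ for all $i$. Assume that there are gains $\tilde\gamma_{i,j}\in\mathcal N$ with

$$|f_i(q_{-i})-q_i^*|\le\max_{j\ne i}\tilde\gamma_{i,j}\big(|q_j-q_j^*|\big),\qquad q\in S,\quad i=1,\dots,n. \tag{3.1}$$

Fix $0\le\Theta<1$ and $0<r\le T$. For $t>0$, the deviations $x_i=q_i-q_i^*$ obey

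$$\begin{aligned}
x_i(t)&=\theta_i(t)\Big(\Pr\nolimits_{S_i}\big(q_i^*+x_i(t-\tau_i(t))\big)-q_i^*\Big)+(1-\theta_i(t))\Big(f_i\big((q^{\exp}_{i,j}(t))_{j\ne i}\big)-q_i^*\Big),\\
q^{\exp}_{i,j}(t)&=\Pr\nolimits_{S_j}\big(q_j^*+d_{i,j}(t)\|x_j\|_{[t-T,t-r]}\big).
\end{aligned} \tag{3.2}$$

This is system (3.7) of [7]. Its *inputs* are arbitrary functions with $\theta_i(t)\in[0,\Theta]$, $\tau_i(t)\in[r,T]$ and $d_{i,j}(t)\in\Re^{\nu_j}$, $|d_{i,j}(t)|\le1$. The initial history is any bounded function on $[-T,0]$. The state $x_t$ is the history on $[t-T,t]$, with norm $\|x_t\|:=\|x\|_{[t-T,t]}$.

**Remarks on system (3.2):**

**a)** The second line of (3.2) describes exactly the expectations in $S_j$ that satisfy (2.3). One direction is the projection inequality. For the other, take $d_{i,j}(t)=(q^{\exp}_{i,j}(t)-q_j^*)/\|x_j\|_{[t-T,t-r]}$, or $d_{i,j}(t)=0$ if the denominator vanishes.

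**b)** The projection inequality and (3.1) give, for $t>0$,

$$|x_i(t)|\le\theta_i(t)\,|x_i(t-\tau_i(t))|+(1-\theta_i(t))\max_{j\ne i}\tilde\gamma_{i,j}\big(\|x_j\|_{[t-T,t-r]}\big). \tag{3.3}$$

**c)** On $(kr,(k+1)r]$, the right-hand side of (3.2) involves $x$ only at times up to $kr$. Hence the solution exists for all $t$ and is unique. By (3.3), it is bounded on bounded intervals.

**d)** The origin is *robustly globally asymptotically stable* (RGAS) if the following hold uniformly over all inputs:

- for every $R$, the states $x_t$ with $t\ge0$ and $\|x_0\|\le R$ form a bounded set;
- $\sup_{t\ge0}\|x_t\|\to0$ as $\|x_0\|\to0$;
- for every $R$, $\|x_t\|\to0$ as $t\to\infty$, uniformly for $\|x_0\|\le R$.

Time shifts of inputs are again inputs, so nothing is lost by starting at time $0$.

Given $\omega>1$, put

$$\gamma_{i,j}(s):=\omega\,\tilde\gamma_{i,j}(\omega s)\quad(i\ne j),\qquad\gamma_{i,i}:=\mathrm{id}.$$

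The *gain* of a sequence of players $w=(i_0,\dots,i_L)$ is $\gamma_w:=\gamma_{i_0,i_1}\circ\dots\circ\gamma_{i_{L-1},i_L}$, with $\gamma_w:=\mathrm{id}$ if $L=0$. Define

$$\rho(s):=\max\{\gamma_w(s):\ w\text{ has no repeated entry}\},\qquad\lambda:=\Theta+\frac{1-\Theta}{\omega}.$$

The maximum is over finitely many sequences, so $\rho\in\mathcal N$. Also $\rho\ge\mathrm{id}$ and $0<\lambda<1$. The following is Theorem 3.1 of [7], together with an explicit estimate.

**Theorem 3.1:** *Assume (3.1). Suppose that there is $\omega>1$ such that*

$$(\gamma_{i_1,i_2}\circ\gamma_{i_2,i_3}\circ\dots\circ\gamma_{i_p,i_1})(s)<s\quad\text{for all }s>0 \tag{3.4}$$

*whenever $2\le p\le n$ and $i_1,\dots,i_p$ are distinct. Then every solution of (3.2) satisfies*

$$|x_i(t)|\le\rho\Big(\lambda^{\frac{t}{nT}-1}\rho(\|x_0\|)\Big),\qquad t\ge-T,\quad i=1,\dots,n. \tag{3.5}$$

*In particular, the origin is RGAS for (3.2).*

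The proof is given in the Appendix. As in [7], uniqueness of the equilibrium and the Cournot case follow.

**Corollary 3.2:** *Under the hypotheses of Theorem 3.1, $q^*$ is the only Nash equilibrium.*

**Proof of Corollary 3.2:** Let $q^*+y$ be a Nash equilibrium. Take $\theta_i\equiv0$ and $d_{i,j}\equiv y_j/|y_j|$, with $d_{i,j}\equiv0$ if $y_j=0$. Then $x\equiv y$ solves (3.2), and (3.5) forces $y=0$. ◁

**Proof of Theorem 2.2:** Projection onto an interval is 1-Lipschitz, so the maps (2.1) satisfy (3.1) with $\tilde\gamma_{i,j}(s)=(n-1)R_is$. The finitely many strict inequalities (2.4) remain true when their left sides are multiplied by $\omega^{2p}$, provided $\omega>1$ is close to $1$. This gives (3.4). The gains are linear, so $\rho(s)=Cs$ for some $C\ge1$. By Remark (a), estimate (3.5) applies, and we may take $M=C^2/\lambda$ and $\sigma=\ln(1/\lambda)/(nT)$. ◁

## 4. Remarks on Rational Expectations

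The rational forecast $q^{\exp}_{i,j}(t)=q_j(t)$ may violate (2.3). To admit it, [7] enlarges the window in (2.3) to $[t-T,t]$. Inequality (3.3) then becomes

$$|x_i(t)|\le\theta_i(t)\,|x_i(t-\tau_i(t))|+(1-\theta_i(t))\max_{j\ne i}\tilde\gamma_{i,j}\big(\|x_j\|_{[t-T,t]}\big),\qquad t>0. \tag{4.1}$$

The equations of motion are now implicit, so existence of solutions is a separate matter. The estimate, however, is unchanged, as shown in the Appendix.

**Theorem 4.1:** *Suppose that (3.4) holds for some $\omega>1$ and all cycles as in Theorem 3.1. Let $x$ be defined on $[-T,\infty)$ and bounded on bounded intervals. If $x$ satisfies (4.1) for all $i$, with $\theta_i(t)\in[0,\Theta]$ and $\tau_i(t)\in[r,T]$, then it satisfies (3.5).*

Hypothesis (H') of [7] divides the players into ranked classes. A player may use the window $[t-T,t]$ in (3.2) only for players of strictly higher rank. On each interval $(kr,(k+1)r]$, the solution can then be computed class by class, starting from the highest rank, and it is bounded at each stage by (3.1). Theorem 4.1 therefore gives RGAS under (H'), which is Theorem 4.2 of [7]. The ranking is needed only to construct the solution.

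## 5. Conclusions

The stability theorem of [7] follows from one backward chain and a count of repeated players. Under its original hypotheses, the single estimate (3.5) gives boundedness, stability and uniform attractivity. The estimate does not depend on the minimal delay $r$, and it remains valid for locally bounded solutions under rational expectations. We make no claim that its rate is optimal.

## Appendix

**Proof of Theorem 3.1:**

*Step 1: Erasing cycles.* Every sequence $w=(i_0,\dots,i_L)$ satisfies

$$\gamma_w\le\rho,\qquad\text{and}\qquad\gamma_w\le\mathrm{id}\ \text{ if }i_0=i_L. \tag{A.1}$$

Indeed, if $w$ has a repetition, choose $k<l$ with $i_k=i_l$ and $l-k$ minimal. The gain of $(i_k,\dots,i_l)$ is at most $\mathrm{id}$: by definition if $l=k+1$, and by (3.4) otherwise. All gains are non-decreasing, so deleting $i_{k+1},\dots,i_l$ does not decrease $\gamma_w$. It also preserves the first and last players. Repeated deletion leaves a sequence without repetition, which has a single entry if $i_0=i_L$. This proves (A.1).

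*Step 2: Going back once.* For every player $i$ and every $t>0$, there are a player $j$ (possibly $i$) and a time $t'\in[t-T,t-r]$ with

$$|x_i(t)|\le\lambda\,\gamma_{i,j}\big(|x_j(t')|\big). \tag{A.2}$$

To see this, let $h\ne i$ attain the maximum in (3.3). Since $\omega>1$, there is $u\in[t-T,t-r]$ with $\|x_h\|_{[t-T,t-r]}\le\omega|x_h(u)|$. Writing $\theta=\theta_i(t)$, we obtain

$$|x_i(t)|\le\theta\,|x_i(t-\tau_i(t))|+\frac{1-\theta}{\omega}\,\gamma_{i,h}\big(|x_h(u)|\big).$$

The two coefficients sum to at most $\lambda$, because $\theta\le\Theta$ and $\omega>1$. Hence (A.2) holds for $(j,t')=(i,t-\tau_i(t))$ or for $(j,t')=(h,u)$.

*Step 3: Counting returns.* Fix $i$ and $t\ge-T$. Starting from $(i_0,t_0)=(i,t)$, apply Step 2 as long as the current time is positive. Each application lowers the time by at least $r$ and at most $T$. We obtain a finite chain $(i_0,t_0),\dots,(i_L,t_L)$ with

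$$t_L\in[-T,0],\qquad L\ge t/T.$$

Put $v_k:=|x_{i_k}(t_k)|$. For $k<l$, compose the inequalities (A.2) and drop every factor $\lambda$ except the outermost. This gives $v_k\le\lambda\,\gamma_{(i_k,\dots,i_l)}(v_l)$. By (A.1),

$$v_k\le\rho(v_l)\ \text{ if }k\le l,\qquad\qquad v_k\le\lambda v_l\ \text{ if }k<l\text{ and }i_k=i_l.$$

By the pigeonhole principle, some player occupies $m\ge(L+1)/n$ positions $k_1<\dots<k_m$ of the chain. Therefore

$$v_0\le\rho(v_{k_1})\le\rho\big(\lambda^{m-1}v_{k_m}\big)\le\rho\Big(\lambda^{\frac{L}{n}-1}\rho(v_L)\Big). \tag{A.3}$$

Since $v_0=|x_i(t)|$, $v_L\le\|x_0\|$ and $L\ge t/T$, estimate (3.5) follows.

Consequently, for all inputs and all $t\ge0$,

$$\|x_t\|\le\sqrt n\;\rho\Big(\lambda^{\frac{t-T}{nT}-1}\rho(\|x_0\|)\Big).$$

The right-hand side is non-decreasing in $\|x_0\|$ and non-increasing in $t$. It tends to zero both as $\|x_0\|\to0$ and as $t\to\infty$. This gives the three properties in Remark (d). ◁

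**Proof of Theorem 4.1:** Step 1 is unchanged, and Step 2 holds with $t'\in[t-T,t]$. Build the chain as in Step 3. If it reaches $[-T,0]$, then $L\ge t/T$ and (3.5) follows as before. Otherwise the chain is infinite and all its times lie in $(0,t]$. Then (A.3) holds for every $L$, with $v_L\le\|x\|_{[0,t]}<\infty$. Letting $L\to\infty$ gives $x_i(t)=0$, so (3.5) holds in this case too. ◁
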